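# Drift in hierarchical segmentation by equivalence tests: Application to HiSET

Claude

*Autonomous unpublished manuscript*

## Abstract

HiSET segments an image sequence by repeatedly pooling two regions whose mean time curves pass an equivalence test. Equivalence is not transitive, so the margin of the test need not bound the heterogeneity of the output. We ask how many margins can separate a voxel from the mean of its final region, and we call this distance the *drift*.

For $N$ voxels and $n$ images, with noise negligible against the margin, we obtain the following worst-case answers. The drift is at most $\log N+0.1$, and the local step of HiSET can reach $\log N$ although none of its tests errs. If the global step uses one Euclidean test, it is Ward's method, and its drift is at most 6 in every dimension. This property is rigid: for every fixed non-Euclidean norm that combines the energies of several bands of dimension $q$, the drift of the global step has order $\min(q,\log N)$. For the multi-resolution test of HiSET, the order is $\min(n,\log N)$, with or without its monotonicity correction. We also bound the contrast of any lesion that a region can hide, and we give noise levels under which the bounds and constructions persist.

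**Keywords:** equivalence test, transitivity, hierarchical segmentation, Ward's method, DCE imaging

## 1. Introduction

### 1.1 Segmentation by equivalence tests

A dynamic contrast enhanced (DCE) sequence provides a noisy time curve at each voxel. Averaging over a region reduces the noise, at the cost of a bias when the region is heterogeneous. Liu, Cuenod, Thomassin-Naggara, Chemouny and Rozenholc [2019] designed HiSET to find regions where averaging is safe.

HiSET splits the difference of two mean curves into dyadic bands, tests each band for equivalence to zero with margin $\delta$, and uses the largest $p$-value as a dissimilarity. A *local step* greedily merges adjacent regions. A *global step* then does the same with all pairs allowed.

### 1.2 Limitations

The margin is meant to control the homogeneity of the output. However, each test compares two means, and each merge moves them. A long succession of correct decisions could therefore carry a mean far from the voxels where it started.

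The recovery theory of Liu et al. concerns piecewise constant images with separated pieces, and does not address this effect. It matters for heterogeneous tissue, where a lesion could disappear into a larger region.

### 1.3 Overview of this paper

The table gives the largest possible drift of a voxel, in margins, when noise is negligible and the step starts from singletons.

| | One Euclidean test | Multi-resolution test |
|---|---|---|
| Local step | $\asymp\log N$ (without the correction) | between $\log N$ and $\log N+0.1$ |
| Global step | at most $6$ | $\asymp\min(n,\log N)$ |

Greedy pooling thus makes Euclidean equivalence transitive up to a constant. Each of the two distinctive features of HiSET, spatial adjacency and the nonlinear combination of bands, destroys this property by itself.

**Reading guide.** Section 2 sets up the problem and states the upper bounds. Section 3 gives the matching synthetic sequences. The appendices contain the proofs.

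### 1.4 Prior approaches

*Equivalence testing.* Anderson and Hauck [1996] studied drift between bioequivalent drugs. Everson-Stewart and Emerson [2010] studied "bio-creep" along chains of non-inferiority trials. In those settings the groups are not pooled, and no greedy rule chooses the comparisons.

*Ward's method.* Großwendt et al. [2019] analyse the method of Ward [1963] as an approximation algorithm for $k$-means. Randriamihamison et al. [2021] review its loss of monotonicity under adjacency constraints.

*Depth of the hierarchy.* The closest work we know is Bateni et al. [2025]. For Euclidean data of dimension $\nu$ and polynomial aspect ratio, they bound the depth of Ward's tree by $(2\nu)^{O(\nu)}\log^2N$. A depth $r$ allows a drift $O(\log r)$, so their theorem yields $O(\nu\log 2\nu+\log\log N)$. We replace this bound by 6 for the Euclidean norm and by $O(\nu)$ for every norm, with no condition on the aspect ratio. Our Theorem 3, like their theorem, rests on packing clusters scale by scale.

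## 2. Method

### 2.1 Observation model and objective

At each voxel $x\in\mathcal X$, with $|\mathcal X|=N\ge2$, we observe $I^x=i^x+Z^x\in\mathbb R^n$. Here $n\ge4$ and $Z^x$ is standard Gaussian.

Let $K_0=\lfloor\log_2n\rfloor-1$. The dyadic bands $V_0,\dots,V_{K_0}$ are orthogonal subspaces of dimensions $1,1,2,\dots,2^{K_0-1}$. Write $u_K$ for the projection of $u$ on $V_K$. On $V=\bigoplus V_K$, the *tube norm* is
$$\|u\|=\max_K\|u_K\|_2 .$$

We measure curves in margins: $z_x$ and $f_x$ are the projections on $V$ of $I^x/(\sqrt n\delta)$ and $i^x/(\sqrt n\delta)$. For disjoint sets $A,B$ with means $\bar z_A,\bar z_B$, put
$$d(A,B)=\frac{\|\bar z_A-\bar z_B\|}{\rho(A,B)},\qquad \rho^2(A,B)=\frac1{|A|}+\frac1{|B|}.$$
The sets are *truly equivalent* if the same quantity computed from $f$ is less than 1. This is the alternative hypothesis of the test.

A *node* is a cluster that is present at some iteration. Our objective is to bound the drift $\|\bar z_B-\bar z_C\|$ for nodes $B\subseteq C$. A single merge gives
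$$\|\bar z_A-\bar z_{A\cup B}\|=d(A,B)\sqrt{\frac1{|A|}-\frac1{|A|+|B|}}. \tag{1}$$

### 2.2 Equivalence test and dissimilarity measure

HiSET uses
$$p(A,B)=\max_KF_K\big(\|(\bar I^A-\bar I^B)_K\|_2^2/\rho^2(A,B)\big),$$
where $F_K$ is the distribution function of the noncentral law $\chi^2(\dim V_K,n\delta^2)$. With $\ell$ clusters left, it stops if the smallest dissimilarity exceeds
$$c_\alpha(\ell)=\big(2\alpha/(\ell(\ell-1))\big)^{1/(K_0+1)}.$$
The following definition makes sense for any norm.

**Definition 1.** Let $0\le\varepsilon\le1/2$, and let $\tilde d$ be a score with $(d-\varepsilon)_+\le\tilde d\le d$. An *$\varepsilon$-run* starts from a partition, with values $w=\tilde d$ on neighbouring pairs. It repeatedly merges a neighbouring pair $A,A'$ of least value, breaking ties arbitrarily, and updates the values by one of two rules.

- *Plain:* $w(A\cup A',B)=\tilde d(A\cup A',B)$.
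- *Corrected:* $w(A\cup A',B)=\max\{\tilde d(A\cup A',B),\min(w(A,B),w(A',B))\}$, where $w=\infty$ for non-neighbours.

It merges only at values at most $1+\varepsilon$, and stops only when no value is below $1-\varepsilon$. The run is *local* if neighbours are spatially adjacent clusters, and *global* if all pairs are neighbours.

The corrected rule is the one that Liu et al. introduce to make the hierarchy monotone. Under either rule, every merge has $d\le1+2\varepsilon$.

**Proposition 1 – From $p$-values to distances.** *Let $\alpha\le1/2$ and suppose that*
$$\varepsilon:=\frac1\delta\left(\frac12+\sqrt{\frac{2\log(nN^2/\alpha)}n}\right)\le\frac12. \tag{2}$$
*Then each step of HiSET is an $\varepsilon$-run for the tube norm. With probability at least $1-\alpha/N$,*
$$\max_x\|z_x-f_x\|\le\varepsilon. \tag{3}$$

Appendix A has the proof. By negligible noise we mean $\varepsilon=0$.

### 2.3 Bounds on the drift

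Let $H(b,c)=\sum_{k=b}^{c-1}(k(k+1))^{-1/2}$. It lies between $\log(c/b)$ and $\log(c/b)+0.1$.

**Theorem 1 – Any order of merging.** *Take any norm, and let $C$ be built by merges with $d\le h$.*

1. *Every node $B\subseteq C$ satisfies $\|\bar z_B-\bar z_C\|\le hH(|B|,|C|)$.*
2. *If the merges start from singletons, every nonempty subset $S\subseteq C$ satisfies*
$$\frac1{|S|}\sum_{x\in S}\|z_x-\bar z_C\|\le h\left(\log\frac{|C|}{|S|}+14\right).$$

The second part is an exponential tail bound in the spirit of John and Nirenberg [1961]. See Appendix B.

Now replace the multiple test by one Euclidean test. Its $p$-value is a strictly increasing function of $d$, so the global step is Ward's method, with merge cost $d^2$. If $A,A'$ is a closest pair, the Lance–Williams formula gives
$$d(A\cup A',B)\ge\min(d(A,B),d(A',B))$$
[see Randriamihamison et al., 2021, for the formula]. Hence the merge costs are nondecreasing and the correction has no effect.

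**Theorem 2 – One Euclidean test.** *Run Ward's method from any partition, in a Euclidean space of any dimension. If the node $C$ is created with $d\le h$, then every node $B\subseteq C$ satisfies*
$$|B|\,\|\bar z_B-\bar z_C\|_2^2\le h^2\sqrt{|C|-|B|}\qquad\text{and}\qquad\|\bar z_B-\bar z_C\|_2\le6h\,|B|^{-1/4}.$$

In particular, a Ward cluster built from singletons has radius at most six times the square root of its merge cost. See Appendix C.

**Theorem 3 – Any norm.** *There is an absolute constant $c_0$ with the following property. In a global $\varepsilon$-run, plain or corrected, from any partition and in any normed space of dimension $\nu$, all nodes $B\subseteq C$ satisfy*
$$\|\bar z_B-\bar z_C\|\le c_0\big(\nu+\varepsilon^{1/10}\log N\big).$$

See Appendix D.

### 2.4 Parameter interpretation

Proposition 1 and Theorem 1 together say what the margin certifies.

**Corollary 1 – Hidden lesions.** *Under the assumptions of Proposition 1, with probability at least $1-\alpha/N$, every final region $C$ of HiSET and every nonempty $S\subseteq C$ satisfy*
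$$\|\bar f_S-\bar f_C\|\le(1+2\varepsilon)\left(\log\frac{|C|}{|S|}+14\right)+2\varepsilon .$$

The bound is simultaneous in $C$ and $S$, so it is unaffected by the fact that the data select the regions. For $n=128$, $N=192\times128$ and $\alpha=0.001$, condition (2) holds when $\delta\ge2.5$.

## 3. Synthetic sequences and results

### 3.1 The local step

**Theorem 4 – The logarithm is reached.** *Let $0.9\le\gamma<1$ and use the tube norm. There are curves $f_1,\dots,f_N$ on a line of voxels with the following property. Assume (3), with $\varepsilon<(1-\gamma)/15$ for the plain rule or $\varepsilon<(1-\gamma)/(15N)$ for the corrected rule. Then every local $\varepsilon$-run from singletons builds the sets $B_k=\{1,\dots,k\}$ in turn, merges only truly equivalent sets, and has*
$$\|\bar f_{B_b}-\bar f_{\mathcal X}\|\ge\gamma H(b,N)\qquad(1\le b\le N).$$

So $H$ is the exact worst case in Theorem 1, and the coefficient of the logarithm in its second part is optimal. Appendix E gives the sequence and its Euclidean variant.

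### 3.2 The global step

**Proposition 2 – The exponent $1/4$.** *For every $b\ge400$, there is a Euclidean data set on which Ward's method has all merge costs below 1, and has nodes $B\subset C$ with $|B|=b$ and $\|\bar z_B-\bar z_C\|_2\ge b^{-1/4}/7$.*

The example is in Appendix E.

We next consider any way of combining $m$ bands into a norm on $(\mathbb R^q)^m$:
$$\|u\|^2=\phi\big(\|u_1\|_2^2,\dots,\|u_m\|_2^2\big). \tag{4}$$
The function $\phi$ is continuous, nondecreasing and positively homogeneous of degree one. The norm is Euclidean when $\phi$ is linear.

**Theorem 5 – Every nonlinear combination drifts.** *If $\phi$ is not linear, there is $c=c(\phi)>0$ such that the following holds for either update rule and every integer $2\le J\le cq$. There are $2^{J+2}-2$ curves $f_x$ with*
$$\max_x\|f_x-\bar f_{\mathcal X}\|\ge cJ$$
*such that, under (3) with $\varepsilon\le c/J$, every global $\varepsilon$-run from singletons ends with one cluster and merges only truly equivalent sets.*

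Appendix F gives the construction. It also applies to the two-step procedure. Place its voxels on a line, separated by voxels carrying a very distant curve, so that the local step merges nothing.

**Corollary 2 – Dichotomy.** *Fix an update rule. Let $\kappa$ be the supremum of the drift of a voxel over global $0$-runs from at most $N$ singletons. For the norm (4):*

- *if $\phi$ is linear, then $\kappa\le6$;*
- *otherwise $\kappa\asymp\min(q,\log N)$, with constants depending only on $\phi$.*

*For the tube norm, $\kappa\asymp\min(n,\log N)$ with absolute constants.*

*Proof.* Combine Theorems 1, 2, 3 and 5. When the minimum is bounded, two voxels with $d=1/2$ give the lower bound. For the tube norm, take $\phi=\max$ on subspaces of dimension $q=2^{K_0-2}$ in the two finest bands. □

The constant in Theorem 5 is small. A separate example shows that the effect occurs at the sizes used in imaging.

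**Proposition 3 – 128 images.** *For the tube norm with $n=128$, the plain rule and $N\le110\,671$, we have $\kappa=H(1,N)$.*

At the largest of these sizes, the drift exceeds 11.6 margins. See Appendix E.

## 4. Discussion

The margin of HiSET does not bound the radius of a region. It bounds the contrast of a hidden subset in terms of the logarithm of its relative size, and this is sharp. Among the norms (4), only the Euclidean ones give the global step a bound independent of both dimension and number of voxels. With the multi-resolution test, a user who needs uniformly homogeneous regions must check their radii separately.

Our lower bounds are worst-case constructions, and they need noise that is small against the margin. They do not show that large drift is common in clinical images. We have not treated margins below the noise level, where (2) fails. We also do not know whether a term depending on $N$ is needed in Theorem 3 for the exact $p$-values.

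## Appendix A. Proof of Proposition 1

Put $\lambda=\sqrt n\delta$, and let $\Phi$ be the standard normal distribution function. Consider a band, of dimension $q\le n/4$. Then $F_K(r^2)$ is the standard Gaussian measure $\mu$ of a ball of radius $r$ centred at distance $\lambda$ from the origin. Enclosing this ball in a half-space gives $F_K(r^2)\le\Phi(r-\lambda)$.

By symmetry of the centred ball, and because the median of $\chi^2_q$ is below $q$,
$$F_K(q)\ge e^{-\lambda^2/2}\,\mathbf P(\chi_q^2\le q)\ge\tfrac12e^{-\lambda^2/2}\ge\Phi(-\lambda).$$
The Gaussian isoperimetric inequality [Borell, 1975] states that $\Phi^{-1}(\mu(E^s))\ge\Phi^{-1}(\mu(E))+s$, where $E^s$ is the $s$-neighbourhood of $E$. Hence $F_K(r^2)\ge\Phi(r-\sqrt q-\lambda)$ for $r\ge\sqrt q$.

It follows that $\tilde d=(1+\Phi^{-1}(p)/\lambda)_+$ satisfies $(d-1/(2\delta))_+\le\tilde d\le d$. This transformation of $p$ is nondecreasing. It therefore commutes with both update rules and sends a minimal value to a minimal value.

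Let $\zeta=\sqrt{2\log(nN^2/\alpha)}$. Both $c_\alpha(\ell)$ and $1-c_\alpha(\ell)$ are at least $\alpha/(nN^2)\ge\Phi(-\zeta)$. So the transformed threshold is within $\zeta/\lambda\le\varepsilon$ of 1.

Finally, $\mathbf P(\|Z^x_K\|_2>\sqrt q+\zeta)\le e^{-\zeta^2/2}$. A union bound over $x$ and $K$ gives (3). □

## Appendix B. Proof of Theorem 1

For $0\le\lambda\le\log2$,
$$\lambda\le2\sinh(\lambda/2)\le\lambda+\lambda^3/23\le1.03\lambda. \tag{5}$$
Taking $\lambda=\log(1+1/k)$ gives the stated bounds on $H$. Part 1 follows from (1), since $\sqrt{1/a-1/c}\le H(a,c)$ by subadditivity of the square root.

For part 2, write $s_A=|S\cap A|$ and $g(A)=s_A\log(|A|/s_A)$, with $g(A)=0$ if $s_A=0$. Consider a merge of $A$ and $B$, of sizes $a\ge b$. Put
$$c=a+b,\qquad s=s_A+s_B,\qquad\lambda=\log(c/a),\qquad\Gamma=g(A\cup B)-g(A)-g(B).$$
The log-sum inequality gives $\Gamma\ge0$. The values of $\Gamma$ over all merges add up to $g(C)$. We claim that
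$$s_A\sqrt{\frac1a-\frac1c}=\frac{2s_A\sinh(\lambda/2)}{\sqrt b}\le\Gamma+\frac{3s_B}{\sqrt b}+\frac{s_A}{23a^3}. \tag{6}$$

If $b=s_B=1$, the left side is at most 1. If $b=1$ and $s_B=0$, then $\Gamma=s_A\lambda$, and (5) applies with $\lambda\le1/a$.

If $b\ge2$, use $\log y\le y/4+0.4$ and $b/c\le\lambda$ to get
$$\Gamma=s_A\lambda-s_A\log\frac s{s_A}-s_B\log\frac{sb}{s_Bc}\ \ge\ \tfrac34s_A\lambda-2s_B .$$
The left side of (6) is then at most $1.03(\frac43\Gamma+\frac83s_B)/\sqrt b\le\Gamma+3s_B/\sqrt b$. This proves (6).

In units of $h$, the same merge moves the mean of $B$ by at most $b^{-1/2}$. A voxel's cluster at least doubles whenever it is the smaller side. Summing over all merges therefore gives
$$\frac1h\sum_{x\in S}\|z_x-\bar z_C\|\le g(C)+|S|\Big(4\sum_{i\ge0}2^{-i/2}+\sum_{a\ge1}\frac1{23a^3}\Big)\le g(C)+14|S|.\qquad□$$

## Appendix C. Proof of Theorem 2

Place the origin at $\bar z_C$. Put $u_A=\sqrt{|A|}\,\bar z_A$ and $e_A=\|u_A\|_2^2$. With $\theta=|A|/(|A|+|A'|)$,
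$$d^2(A,A')=\big\|\sqrt{1-\theta}\,u_A-\sqrt\theta\,u_{A'}\big\|_2^2,\qquad e_{A\cup A'}=e_A+e_{A'}-d^2(A,A'). \tag{7}$$

The next lemma adapts the classical argument for vectors at obtuse angles [Rankin, 1955].

**Lemma 1.** *If a family of disjoint clusters has all pairwise costs $d^2\ge t\ge0$, then $\sum_A(t-e_A)_+\le t$.*

*Proof.* Keep only the clusters with $y_A=t-e_A>0$, and let $Y=\sum y_A$. By (7),
$$\langle u_A,u_{A'}\rangle\le-\frac{(1-\theta)y_A+\theta y_{A'}}{2\sqrt{\theta(1-\theta)}}\le-\sqrt{y_Ay_{A'}}.$$
Hence
$$0\le\Big\|\sum\sqrt{y_A}\,u_A\Big\|_2^2\le\sum y_A(t-y_A)-\sum_{A\ne A'}y_Ay_{A'}=tY-Y^2.\qquad□$$

Suppose that $B$ becomes $C$ by absorbing nodes $A_1,\dots,A_r$, of sizes $a_i$, at costs $t_1\le\dots\le t_r\le h^2$. Put $y_i=(t_i-e_{A_i})_+$. Since $e_C=0$, (7) gives $e_B\le\sum y_i$.

For $t\le t_r$, let $\mathcal P_t$ be the partition after all merges of cost less than $t$. Its pairwise costs are at least $t$. If $t\le t_i$, then $A_i$ is a union of $k\le a_i$ members of $\mathcal P_t$, which are later joined at costs at most $t_i$. By (7), these members satisfy
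$$\sum(t-e_A)\ge kt-e_{A_i}-(k-1)t_i\ge(t_i-e_{A_i})-a_i(t_i-t).$$
The $A_i$ are disjoint, so Lemma 1 yields
$$\sum_{i:\,t_i\ge t}\big(y_i-a_i(t_i-t)\big)_+\le t .$$

Integrate over $0\le t\le t_r$. Because $y_i/a_i\le t_i$, the $i$th term contributes exactly $y_i^2/(2a_i)$. Thus $\sum y_i^2/a_i\le h^4$. Cauchy–Schwarz gives $e_B\le h^2\sqrt{\sum a_i}$, which is the first inequality.

For the second, let $b=|B|$, and let $B'$ be the largest node between $B$ and $C$ of size at most $16b$. The first inequality, applied to $B\subseteq B'$, gives $\|\bar z_B-\bar z_{B'}\|_2\le2hb^{-1/4}$. If $B'\ne C$, the next merge moves the mean by at most $hb^{-1/4}$ and produces a node larger than $16b$. Iterating gives a total of at most $3hb^{-1/4}\sum_{i\ge0}2^{-i}=6hb^{-1/4}$. □

## Appendix D. Proof of Theorem 3

The *level* of a merge is the largest value selected up to and including that merge. Initial clusters are born at level 0. A merge of level $\tau$ has $d\le\tau+\varepsilon\le2$.

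Starting from a node $A$, pass repeatedly to a smallest child until reaching an initial cluster. We call this chain the *light line* of $A$. Sizes at least halve along it. If all merges inside $A$ have $d\le u$, then (1) gives, for each node $A_0$ of the line,
$$\|\bar z_{A_0}-\bar z_A\|\le3.5\,u\,|A_0|^{-1/2}. \tag{8}$$

Under the corrected rule, two clusters with nearly equal means may be kept apart by their history. The next lemma limits this effect.

**Lemma 2.** *Two current clusters born at levels at most $s$ satisfy $w(A,A')\le d(A,A')+5(s+\varepsilon)$.*

*Proof.* Unwinding either update rule gives $w(A,A')\le\max d(A_0,A_0')$, where $A_0$ and $A_0'$ range over the two light lines. By (8) and $\rho(A_0,A_0')\ge\rho(A,A')$, each term is at most $d(A,A')+3.5\sqrt2\,(s+\varepsilon)$. □

**Lemma 3.** *Let $j\ge1$ be an integer, $0<t\le1$ and $\varepsilon\le20^{-j}t$. Consider $M\ge1$ disjoint nodes of size less than $2^j$, each merged into its parent at level at least $t$, with means in a ball of radius 4. Then $\log M=O(\nu(j+\log(1/t)))$.*

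*Proof.* Put $t_i=20^{-i}t$. The light line of such a node $A$ contains at most $j-1$ non-initial nodes. So one of the intervals $[t_{i+1},t_i)$, $0\le i<j$, contains none of their birth levels. Let $A^*$ be the largest node of the line born below level $t_{i+1}$. It is merged into its parent at level at least $t_i$.

All the $A^*$ sharing an index $i$ are present just before the first merge of level at least $t_i$. At that moment every value is at least $t_i$. By Lemma 2, their pairwise dissimilarities are at least $t_i-10t_{i+1}=t_i/2$. Their means are therefore at least $2^{-j/2}t_j$ apart. By (8), these means lie in a ball of radius 11. Comparing volumes gives
$$M\le j\,\big(1+22\cdot2^{j/2}/t_j\big)^\nu.\qquad□$$

Let $B=B_0\subset\dots\subset B_r=C$, where $B_i=B_{i-1}\cup A_i$ is born at level $\tau_i$. Write $b_i=|B_i|$ and $a_i=|A_i|$. We bound the whole path length
$$\Lambda=\sum_i\|\bar z_{B_i}-\bar z_{B_{i-1}}\|\le\varepsilon H(1,N)+\sum_i\tau_i\sqrt{1/b_{i-1}-1/b_i}.$$

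Steps with $a_i\ge b_{i-1}$ at least double the size, so they contribute at most 7 to the last sum. Sort the other steps with $\tau_i>0$ into classes
$$2^{j-1}\le a_i<2^j,\qquad2^{-k}<\tau_i\le2^{1-k}\qquad(j\ge1,\ k\ge0).$$
The $l$th step of a class has $b_{i-1}\ge l2^{j-1}$, and its square root is at most $\sqrt{a_i}/b_{i-1}$. A class with $M_{jk}\ge1$ steps thus contributes at most
$$4\cdot2^{-k-j/2}(1+\log M_{jk}).$$

The path is covered by at most $\Lambda+1$ unit balls, and $\|\bar z_{A_i}-\bar z_{B_{i-1}}\|<3$. If $\varepsilon\le20^{-j}2^{-k}$, Lemma 3 gives
$$\log M_{jk}\le\log(\Lambda+1)+O(\nu(j+k)).$$
Otherwise,
$$\log M_{jk}\le\log N\le(\varepsilon\,2^k20^j)^{1/10}\log N.$$
Since $20^{1/10}<\sqrt2$, both sums over $j$ and $k$ converge. We obtain
$$\Lambda=O\big(\nu+\varepsilon^{1/10}\log N+\log(\Lambda+1)\big),$$
and the last term can be absorbed in the left side. □

## Appendix E. Three explicit sequences

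For $\gamma>0$, define $\xi_1=0$ and $\xi_k=\bar\xi_{k-1}+\gamma\sqrt{k/(k-1)}$, where $\bar\xi_k$ is the mean of the first $k$ terms. Then
$$\bar\xi_N-\bar\xi_b=\gamma H(b,N),\qquad\xi_{k+1}-\xi_k=\gamma\Big(\sqrt{1+1/k}-\sqrt{1-1/k}\Big)>0. \tag{9}$$

**Proof of Theorem 4.** Put $\eta=(1-\gamma)/3$. Let $s_1=0$ and $s_k=(1-2\eta+\eta k/N)/\sqrt2$ for $k\ge2$. Take
$$f_k=\xi_ke_0+(-1)^ks_ke_1,$$
where $e_0\in V_0$ and $e_1\in V_1$ are unit vectors. We first compute dissimilarities from $f$.

For the pair $(B_{k-1},\{k\})$, band 0 contributes $\gamma$. Band 1 contributes at most $1/2$ when $k=2$. When $k\ge3$, we have $|\sum_{l<k}(-1)^ls_l|\le s_k$, so band 1 contributes at most $s_k\sqrt{k/(k-1)}\le\sqrt{3/4}$. Hence $d(B_{k-1},\{k\})=\gamma$.

For $2\le k<N$, band 1 dominates by (9), and
$$d(\{k\},\{k+1\})=1-2\eta+\eta(2k+1)/(2N).$$
These numbers lie in $(\gamma+\eta,1-\eta)$ and increase in steps of $\eta/N$.

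Under (3), the score of each of these pairs differs from its value above by an amount in $[-3\varepsilon,2\varepsilon]$. If $5\varepsilon<\eta$, the plain rule always selects $(B_{k-1},\{k\})$.

Under the corrected rule, this pair has value $\max\{\tilde d(B_{k-1},\{k\}),\tilde d(\{k-1\},\{k\})\}$. If $5\varepsilon<\eta/N$, this is again the smallest value. In both cases it is below $1-\varepsilon$, so the run continues to the end. Now apply (9). □

For the Euclidean norm, use $1/5$ instead of $\gamma$ in the definition of $\xi$. Then $d(B_{k-1},\{k\})\le\sqrt{1/25+3/4}<0.9$. The same argument gives a drift of at least $H(1,N)/5$ under the plain rule.

**Proof of Proposition 2.** Let $M=\lfloor\sqrt b\rfloor\ge20$ and $r_i^2=\frac12+\frac i{2M}$. Let $B$ consist of $b$ points at the origin. Take orthonormal vectors $e$ and $e_{il}$, for $1\le i,l\le M$. Add $M$ groups of $M$ points, group $i$ being
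$$(8M)^{-1/2}e+r_i\Big(e_{il}-\frac1M\sum_{l'}e_{il'}\Big),\qquad1\le l\le M.$$

Ward's method first forms $B$. Suppose that the cluster $T\supseteq B$ has absorbed all groups before $i$ and $l<M$ points of group $i$. Put $t=|T|\ge M^2$ and $v=r_i^2(1-1/M)$. Absorbing another point of group $i$ costs at most
$$v+\frac1{8M}+\frac{2l}{Mt}+\frac l{t^2}\le v+\frac{0.225}M<1.$$
Every other merge costs more:

- two points of one group cost at least $v+0.5/M$;
- points of different groups cost at least $v+(1-1/M)/(4M)\ge v+0.2375/M$;
- $T$ and a point of a later group cost at least $(1-1/t)(1-1/M)r_{i+1}^2\ge v+0.425/M$.

So $T$ absorbs every point. Its final mean has length $(8M)^{-1/2}M^2/(b+M^2)\ge b^{-1/4}/7$. □

**Proof of Proposition 3.** The bands $V_1,\dots,V_6$ contain centred regular simplices of edge $\sqrt2$ with $p=2,3,5,7,17,31$ vertices respectively. In each of these bands, give voxel 1 the centre, and give voxel $k\ge2$ the vertex $k\bmod p$. The product of the six primes is $110\,670$. Hence any two voxels other than the first differ in some band, and have $d\ge1$.

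In one band, the sum of the first $t$ voxels equals a sum of $i<t$ distinct vertices, none of which is the vertex of voxel $t+1$. The squared distance from their mean to that vertex is
$$1-\frac1p\Big(1-\frac it\Big)^2+\frac i{t^2}<1+\frac1t .$$
So each of these bands contributes less than 1 to $d(B_t,\{t+1\})$.

Put $\xi_k$ in band 0, with $\gamma<1$ larger than all these contributions. Then $d(B_t,\{t+1\})=\gamma$, while $d(B_t,\{l\})>\gamma$ for $l>t+1$ by (9). The run absorbs the voxels in order, with drift at least $\gamma H(1,N)$. Let $\gamma\to1$ and compare with Theorem 1. □

## Appendix F. Proof of Theorem 5

The *cost vector* of two sets has coordinates $\|(\bar f_A-\bar f_B)_K\|_2^2/\rho^2(A,B)$, so $d^2$ is its image under $\phi$. We build many couples of twin voxels. Single voxels will be far from the growing cluster, but each couple will be close to it once pooled.

### F.1 Using the nonlinearity

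**Lemma 4.** *There are $M\in(0,\infty)^m$, $R\in[0,\infty)^m$ and $U,G\in\mathbb R^m$, with $|U|+|G|\le M$ coordinatewise, such that*
$$\phi(M+G)<\phi(M-G+2R)<\min_{\mathcal K}\phi, \tag{10}$$
*where*
$$\mathcal K=\{M\pm U,\ M+2R\}\cup\{\theta(M\pm U+R)+(1-\theta)(M+G):\tfrac23\le\theta\le1\}.$$

*Proof.* Suppose first that $\phi$ is concave. There are positive vectors $x,y$ with $\phi(x)=\phi(y)=1<\phi((x+y)/2)$. Otherwise $\phi$ would be constant on all such segments, hence additive, hence linear. Take
$$M=(x+y)/2,\qquad G=(x-y)/2,\qquad U=0,\qquad R=\sigma M.$$
The first term of (10) is 1. The second exceeds 1 and tends to 1 as $\sigma\downarrow0$. By monotonicity and concavity, the third is at least $\frac23\phi(M)+\frac13>1$.

Suppose now that $\phi$ is not concave. By homogeneity, there are positive vectors $x,y$ with $\phi(x)=\phi(y)=1$ and $\phi<1$ somewhere on $[x,y]$. Let $L$ be the part of $\{\phi\le1\}$ in the planar cone generated by $x$ and $y$. It is compact and is not contained in the triangle $0xy$.

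A compact convex set is the closed convex hull of its exposed points [Straszewicz, 1935]. So the convex hull of $L$ has an exposed point $M$ outside the triangle. This point belongs to $L$ and to the relative interior of the cone, and a line through it meets $L$ nowhere else. For a short vector $U$ along that line,
$$\phi(M+tU)>1=\phi(M)\qquad(0<|t|\le1).$$

Take $G=\sigma M$ and $R=\frac32\sigma M$. The first two terms of (10) are $1+\sigma$ and $1+2\sigma$, and $\phi(M+2R)=1+3\sigma$. The other points of $\mathcal K$ converge uniformly to points $M\pm\theta U$ with $\frac23\le\theta\le1$. A small $\sigma$ gives (10). □

Rescale these vectors so that $\phi\le1/4$ on $\mathcal K$.

### F.2 The couples

Index couples by the vertices $k$ of a complete binary tree with layers $0,\dots,J$. At first we allow any dimension. In band $K$, put
$$f_k^\pm=\zeta_k^\pm\pm\sqrt{R_K}\,\omega,\qquad\|\zeta_k^\pm\|_2^2=M_K\pm U_K,\qquad\langle\zeta_k^+,\zeta_k^-\rangle=G_K .$$
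Here $\omega$ is a unit vector. The vectors $\zeta_k^\pm$ lie in a plane orthogonal to $\omega$ and to the planes of the other couples. They exist because $|U|+|G|\le M$.

Direct computation gives these cost vectors.

| Disjoint pair | Cost vector |
|---|---|
| Twins | $M-G+2R$ |
| Two voxels that are not twins | $M\pm U$ or $M+2R$ |
| A voxel and a union of $s$ couples | $\theta(M\pm U+R)+(1-\theta)(M+G)$, with $\theta=\frac{2s}{2s+1}$ |
| A couple and a union of couples | $M+G$ |

Only such pairs will occur in the run. They all have $\rho^{-2}\le2$. So changing every inner product by $O(\beta)$ changes their cost vectors by $O(\beta)$, uniformly in $J$. Under (3), their scores are within $4\varepsilon$ of their true dissimilarities.

We make three modifications. We choose $\beta$ small, then $\eta$ small, both depending only on $\phi$.

*Order.* All unit vectors introduced here are new and mutually orthogonal.

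- For the plain rule, add $\pm\sqrt{\beta M_K\,j/J}\;v_k$ to the twins $f_k^\pm$ of layer $j$.
- For the corrected rule, take each tree edge $a$ from layer $j-1$ to layer $j$, and add $\sqrt{\beta M_K(2-j/J)}\;v_a$ to the four voxels at its ends. Then add one private vector to both twins of each couple, so that their total addition has squared length $6\beta M_K$.

*Dimension.* Apart from $\omega$, each couple uses at most six orthonormal vectors per band. Replace these by unit vectors of $\mathbb R^{q-2}$ whose inner products are at most $\eta$ in absolute value. Keep exact orthogonality between distinct vectors used by one couple, or by a parent and its child.

Such vectors can be chosen one at a time. Each has at most 36 orthogonality constraints. A uniform unit vector in the remaining subspace has absolute inner product above $\eta$ with a given unit vector with probability at most $2e^{-(q-38)\eta^2/2}$. A union bound succeeds when $2\le J\le cq$.

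This replacement changes cost vectors by $O(\eta)$. It preserves exactly those within a couple, and those between a parent couple and its child.

*Slope.* Two coordinates remain in each band, one of them for $\omega$. In the first band, give the other coordinate the value $j\sqrt\eta$ on layer $j$. This can only increase costs, and it does not affect the cost of twins.

The mean layer of the whole tree is at least $J-1$. So a root voxel is at distance at least $cJ$ from $\bar f_{\mathcal X}$.

### F.3 The run

A *trunk* is a union of all layers before some layer, together with part of that layer. If a trunk contains all layers up to $j-2$ and none beyond $j$, its mean layer lies in $[j-3,j]$. The slope then adds at most $18\eta$ to its cost with a couple of layer $j$. For small $\beta$ and $\eta$, (10) therefore leaves fixed gaps between three groups of dissimilarities. In increasing order, they are:

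1. such a trunk and a couple of layer $j$;
2. twins;
3. any other pair that involves a single voxel.

We also use the following fact. A cost vector $y\le c'M$ satisfies $y+tM\ge(1+t/c')y$ for $t\ge0$, and hence
$$\phi(y+tM)\ge(1+t/c')\,\phi(y). \tag{11}$$

*Plain rule.* Twins of layer $j$ have cost vector $M-G+2R+2\beta jM/J$. By (11), their dissimilarity increases by at least a constant times $1/J$ from one layer to the next. For $\varepsilon\le c/J$, the scores keep this order.

The run first forms the root couple. It then alternates between two moves. It forms a couple in the first unfinished layer, and it immediately merges that couple with the trunk.

*Corrected rule.* A corrected value is at least the least initial score between the voxels of the two clusters. So all twins are merged before anything else. If the couple $P$ is formed before the couple $P'$, their value is then within $4\varepsilon$ of
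$$W(P,P')=\max\Big\{d(P,P'),\ \min_{y\in P'}\max\big(d(P,y),\ \min_{x\in P}d(x,y)\big)\Big\},$$
where $d$ is computed from $f$.

For a parent and a child of layer $j$, symmetry shows that this is a number $W_j$, whichever couple is formed first. Their shared vector subtracts $2\beta(2-j/J)M/\rho^2$ from each cost vector in the formula. The slope adds an amount that does not depend on $j$. By (11), $W_{j+1}-W_j$ is at least a constant times $1/J$.

Couples not joined by a tree edge share no vector. By (11) again, their $W$ exceeds $W_J$ by a constant when $\eta$ is small. All the $W_j$ exceed the dissimilarities of group 1 by a constant.

Suppose the clusters are a trunk, whose first unfinished layer is $j$, and the remaining couples. Let $P$ be a remaining couple of layer $j$. Since its parent entered the trunk, every dissimilarity between $P$ and the trunk has been in group 1. So the value of this pair is at most $W_j+4\varepsilon$.

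Any other kind of pair contains no tree edge of index at most $j$ between its two sides. Its value is at least the least value between their couples, which exceeds $W_j+4\varepsilon$ when $\varepsilon\le c/J$. So the trunk next absorbs a couple of layer $j$.

Under both rules, every selected value is below $1-\varepsilon$, and every merged pair has true dissimilarity below 1. The run therefore ends with one cluster. □
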